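\documentclass[]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Energy Shaping of the Rotary Inverted Pendulum
Without a Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total energy shaping stabilizes an underactuated system by giving it a new
energy function, which must satisfy two partial differential equations. For
the rotary inverted pendulum, Harandi and Namvar obtained an explicit solution
by deriving and integrating a Riccati equation. In this paper, their theorem
is proved without solving a differential equation. Once a constant is
subtracted from the inertia of the arm, their solution is described by a
$2\times2$ linear relation, and the kinetic energy equation follows by
differentiating that relation once. Furthermore, the requirement that the
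desired inertia matrix be positive definite at the upright position is written
as a single inequality on the gains. The equilibrium is locally exponentially
stable when this inequality holds, and unstable when it is strictly reversed.
\end{abstract}

\section{INTRODUCTION}\label{s1}
The rotary inverted pendulum (RIP), or Furuta pendulum, is a standard test case
for the control of robots with fewer actuators than degrees of freedom.
Interconnection and damping assignment passivity-based control (IDA-PBC)
treats such a robot by assigning a new inertia matrix and a new potential
energy to the closed loop \cite{ortega2002}. Since the input cannot change the
equation of the unactuated joint, the assigned energies have to satisfy partial
differential equations (PDEs) known as the matching equations. Most of the work
in a design goes into the kinetic energy PDE.

Much is known when only one actuator is missing. In \cite{acosta2005}, the
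matching equations were solved explicitly under structural assumptions on the
plant. In \cite{chang2014}, it was shown that a single scalar kinetic energy
PDE remains after the gyroscopic terms are eliminated. A local integration
procedure by quadratures was given in \cite{grillo2018}. In
\cite{ferguson2023}, an inertia matrix depending on one coordinate was shown to
lead to ordinary differential equations (ODEs) that can be evaluated
numerically. For the RIP itself, controllers based on controlled Lagrangians
appear in \cite{bloch1999,nair2002,ng2013}.

The work closest to the present one is that of Harandi and Namvar
\cite{harandi2026}, whose Theorem~1 gives a closed-form IDA-PBC law for the
RIP. Following \cite{sandoval2008}, they expand the kinetic energy PDE into
three scalar equations. One of them is brought to Riccati form, linearized by a
substitution, and solved with an integrating factor. We know of no other proof
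of their theorem.

In this paper, the same controller is shown to satisfy the matching equations
by an argument in which the Riccati equation does not occur. The idea is that
subtracting a constant from the inertia of the arm leaves the derivative of the
inertia matrix unchanged. For the right constant, the shifted matrix maps the
vector that determines the design onto a coordinate axis. The symmetry of the
matrix then gives the required identity in one line.

The controller is due to \cite{harandi2026}. The contributions here are the
following:
\begin{itemize}
\item A short proof of \cite[Theorem~1]{harandi2026} is given. The matching
equations are established for all positive gains, wherever the desired inertia
matrix is invertible. Stability follows when that matrix is positive definite
at the equilibrium, as is also required in \cite{harandi2026}.
\item As a complement, it is shown that this requirement cannot be dropped, and
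that it already implies local exponential stability.
\end{itemize}

\section{IDA-PBC Framework for Two-Joint Robots}\label{s2}
We recall the setting of \cite{ortega2002} for two joints, of which the first
is actuated. Let $e_1,e_2$ be the standard basis of $\mathbb{R}^2$. The plant is
\begin{equation}\label{plant}
\dot q=M^{-1}p,\qquad \dot p=-\nabla_qH+e_1u,
\end{equation}
where $q,p\in\mathbb{R}^2$, $H=\frac12p^\top M^{-1}p+V(q)$, and
$M(q)=M^\top(q)>0$. The designer chooses a symmetric matrix $M_d(q)$, a function
$V_d(q)$, a skew-symmetric matrix $J_2(q,p)$, and a gain $k_v>0$. Wherever
$M_d$ is invertible, set
\begin{gather*}
H_d=\tfrac12p^\top M_d^{-1}p+V_d,\qquad \tilde p=M_d^{-1}p,\\
\Psi=M_dM^{-1}=\begin{bmatrix}\psi_1&\psi_2\\ \psi_3&\psi_4\end{bmatrix}.
\end{gather*}
The control law is
\begin{equation}\label{law}
u=e_1^\top\big(\nabla_qH-\Psi\nabla_qH_d+J_2\tilde p\big)-k_v\tilde p_1,
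\end{equation}
and the kinetic and potential energy matching equations are
\begin{align}
e_2^\top\big\{\nabla_q(p^\top M^{-1}p)-\Psi\nabla_q(p^\top M_d^{-1}p)
+2J_2\tilde p\big\}&=0,\label{kin}\\
e_2^\top\big\{\nabla_qV-\Psi\nabla_qV_d\big\}&=0.\label{pot}
\end{align}
When they hold, the closed loop is
\begin{equation}\label{loop}
\dot q=\Psi^\top\tilde p,\qquad
\dot p=-\Psi\nabla_qH_d+(J_2-k_ve_1e_1^\top)\tilde p.
\end{equation}
Indeed, $\Psi^\top\tilde p=M^{-1}p$, the first component of $\dot p$ comes from
\eqref{law}, and the second comes from adding half of \eqref{kin} to
\eqref{pot}. Since $\nabla_pH_d=\tilde p$ and $J_2$ is skew-symmetric,
\begin{equation}\label{hdot}
\dot H_d=-k_v\tilde p_1^2\le0 .
\end{equation}
Hence a strict local minimum of $H_d$ is a stable equilibrium.

\section{Total Energy Shaping of the RIP}\label{s3}
Let $q_1$ be the angle of the arm and $q_2$ the angle of the pendulum from the
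upward vertical. We write $s=\sin q_2$ and $c=\cos q_2$, and a prime denotes
$d/dq_2$. As in \cite{harandi2026}, the RIP is \eqref{plant} with
\begin{equation}\label{rip}
M=\begin{bmatrix}p_1+p_2s^2&p_3c\\ p_3c&p_4\end{bmatrix},\qquad V=p_5c.
\end{equation}
Here $p_1,\dots,p_5$ are positive physical constants with $p_1p_4>p_3^2$; these
symbols never denote components of the momentum. The position to be stabilized
is $q^\ast=0$.

The parameters below are those of \cite[Theorem~1]{harandi2026}. We write $a$
for the gain called $\psi_{4_0}$ there, name two recurring expressions $\gamma$
and $z$, and leave the derivatives of products in \eqref{alpha} unexpanded.

\begin{theorem}\label{th1}
Consider the RIP \eqref{plant}, \eqref{rip}. For positive constants
$a,k_1,k_2,\kappa,k_v$, let
\begin{equation*}
M_d=\begin{bmatrix}k_2&d_2\\ d_2&d_4\end{bmatrix},\qquad
J_2=\begin{bmatrix}0&\tilde p^\top\alpha\\-\tilde p^\top\alpha&0\end{bmatrix},
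\end{equation*}
where
\begin{equation}\label{d}
\begin{gathered}
\gamma=\frac{ap_3c}{ak_1p_3+p_2s^2},\\
d_2=(p_1+p_2s^2)\gamma-ap_3c,\qquad d_4=p_3c\gamma-ap_4,
\end{gathered}
\end{equation}
and $\alpha=[\alpha_1,\alpha_2]^\top$ is given by
\begin{equation}\label{alpha}
\begin{aligned}
2\alpha_1&=\psi_4\big((p_1+p_2s^2)\psi_1+p_3c\,\psi_2\big)'\\
&\quad-2p_2sc\,\psi_1^2+2p_3s\,\psi_1\psi_2,\\
\alpha_2&=\psi_4\big(p_3c\,\psi_1+p_4\psi_2\big)'\\
&\quad-2p_2sc\,\psi_1\psi_3+p_3s(\psi_1\psi_4+\psi_2\psi_3).
\end{aligned}
\end{equation}
Let $V_d=\frac{\kappa}{2}z^2-\frac{p_5}{a}c$, where
\begin{equation}\label{z}
z=q_1+\sqrt{\frac{p_3}{ak_1p_2}}\,
\arctan\Big(\sqrt{\frac{p_2}{ak_1p_3}}\;s\Big).
\end{equation}
Then \eqref{kin} and \eqref{pot} hold wherever $M_d$ is invertible, and $V_d$
has a minimum at $q^\ast$ with positive definite Hessian. Moreover,
$M_d(q^\ast)>0$ if and only if
\begin{equation}\label{gain}
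k_1k_2(p_3-ak_1p_4)>(p_1-ak_1p_3)^2,
\end{equation}
and in that case the law \eqref{law} makes $(q^\ast,0)$ a stable equilibrium.
\end{theorem}

\begin{IEEEproof}
Replace the constant $p_1$ in $M$ by $ak_1p_3$, and put
\begin{equation*}
N=\begin{bmatrix}ak_1p_3+p_2s^2&p_3c\\ p_3c&p_4\end{bmatrix},\qquad
w=\begin{bmatrix}\gamma\\-a\end{bmatrix}.
\end{equation*}
Then $N'=M'$, and the definitions \eqref{d} say that
\begin{equation}\label{key}
Mw=M_de_2,\qquad Nw=d_4e_2.
\end{equation}
By the first relation, $e_2^\top\Psi=w^\top$, so $\psi_4=-a$. Differentiate the
second relation and multiply on the left by $w^\top$. As $N$ is symmetric and
the last entry of $w$ is constant, $w^\top Nw'=d_4e_2^\top w'=0$. What remains
is
\begin{equation}\label{id}
w^\top M'w=-a\,d_4'.
\end{equation}

\emph{Kinetic energy.} Consider the symmetric matrix
$Q=\psi_4M_d'-\Psi M'\Psi^\top$. Since $M_d=\Psi M$ and
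$M'=\left[\begin{smallmatrix}2p_2sc&-p_3s\\-p_3s&0\end{smallmatrix}\right]$,
the definitions \eqref{alpha} read $Q_{11}=2\alpha_1$ and $Q_{12}=\alpha_2$,
while \eqref{id} reads $Q_{22}=0$. By the rule $(X^{-1})'=-X^{-1}X'X^{-1}$ and
$M^{-1}p=\Psi^\top\tilde p$, the left side of \eqref{kin} is
\begin{equation*}
\tilde p^\top Q\tilde p-2\tilde p_1\,\tilde p^\top\alpha=Q_{22}\,\tilde p_2^2=0.
\end{equation*}

\emph{Potential energy.} From \eqref{z}, $\nabla_qz=[1,\gamma/a]^\top$, which is
orthogonal to $w$. Hence $w^\top\nabla_qV_d=-p_5s=V'$, and this is \eqref{pot}.

\emph{Positivity.} Both terms of $V_d$ are minimal at $q^\ast$. The Hessian there
is
\begin{equation}\label{hess}
K=\kappa\,\nabla_qz\,(\nabla_qz)^\top+\frac{p_5}{a}\,e_2e_2^\top,
\end{equation}
and $K>0$ because $\nabla_qz$ and $e_2$ are independent. Since $k_2>0$, we have
$M_d>0$ exactly when $k_2d_4>d_2^2$. At $q^\ast$, where $\gamma=1/k_1$, this is
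\eqref{gain}. Then $H_d$ has a strict local minimum at $(q^\ast,0)$, and
\eqref{hdot} gives stability.
\end{IEEEproof}

Condition \eqref{gain} is met by taking $ak_1<p_3/p_4$ and then $k_2$ large. The
matrix $N$ also gives the range of angles reported in \cite{harandi2026}. By
\eqref{d}, $d_4=-a\det N/N_{11}$, so $d_4>0$ exactly where $\det N<0$. For
$ak_1<p_3/p_4$ and $|q_2|\le\pi/2$, this means
\begin{equation*}
|q_2|<\rho,\qquad
\rho=\arccos\sqrt{\frac{p_4(ak_1p_3+p_2)}{p_3^2+p_2p_4}}.
\end{equation*}
On any compact subinterval of $(-\rho,\rho)$, $M_d$ is positive definite once
$k_2$ exceeds the maximum of $d_2^2/d_4$ on that subinterval. The endpoints
$\pm\rho$ have to be excluded, since $d_4$ vanishes there.

\begin{remark}\label{re1}
The passage from \eqref{kin} to the matrix $Q$, with $\alpha$ absorbing two of
its entries, is taken from \cite{harandi2026}, where the procedure is credited
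to \cite{sandoval2008}. See \cite{chang2014} for the general reduction. The
difficulty lies in the remaining entry. In \cite{harandi2026}, the equation
$Q_{22}=0$ is expanded and rearranged into
\begin{equation*}
\psi_3'=-\tan(q_2)\,\psi_3-\frac{2p_2}{ap_3}\sin(q_2)\,\psi_3^2,
\end{equation*}
which is solved by passing to $1/\psi_3$, finding an integrating factor,
integrating, and substituting back. The step from \eqref{key} to \eqref{id}
replaces all of this. It does not amount to inserting a known solution into the
ODE, since the ODE is never formed and $\gamma'$ is never computed. The proof
also needs no formulas for $\psi_1$ and $\psi_2$, and no division by $\cos q_2$
or $\psi_3$.
\end{remark}

\begin{remark}\label{re2}
The argument also shows how to find $M_d$ without knowing it in advance. Let
$M=[m_{ij}(q_2)]$ be any smooth $2\times2$ inertia matrix. Choose a constant
$\lambda$ and put $N=M-\lambda e_1e_1^\top$. Where $m_{11}\ne\lambda$, the linear
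equations $e_1^\top Nw=0$ and $e_2^\top w=-a$ give
\begin{equation*}
w=a\begin{bmatrix}m_{12}/(m_{11}-\lambda)\\-1\end{bmatrix}.
\end{equation*}
Take $Mw$ as the second column of $M_d$, and take
$\alpha=[Q_{11}/2,\,Q_{12}]^\top$. Then \eqref{key} holds, so the same lines
prove \eqref{kin} wherever $M_d$ is invertible. For the RIP,
$\lambda=p_1-ak_1p_3$. Thus the integration constant $k_1$ of
\cite{harandi2026} measures a shift of the inertia of the arm.
\end{remark}

\begin{remark}\label{re3}
The cancellation that gives \eqref{id} is the familiar one behind the envelope
theorem and the Hellmann--Feynman formula \cite{feynman1939}. It is applied here
to $-d_4/a$, which is a Schur complement of $N$. A different Schur complement,
that of $M_d^{-1}$, appears in the matching conditions of \cite{ferguson2023}.
The vector $w$ is $N$-orthogonal to the actuated direction, and the idea of
modifying the kinetic metric along that direction, together with its orthogonal
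complement, goes back to the method of controlled Lagrangians
\cite{bloch1999,bloch2000}. What we add is the observation \eqref{key} and its
use to prove Theorem~\ref{th1}.
\end{remark}

\section{Convergence and the Gain Condition}\label{s4}
The statement of \cite[Theorem~1]{harandi2026} asks only that the gains be
positive. Positive definiteness of $M_d$ near $q^\ast$ is imposed within its
proof, as condition (C1), and \eqref{gain} is that condition made explicit. The
following lemma, which is not used above, shows that the condition cannot be
omitted. It also gives local convergence; convergence is illustrated in
\cite{harandi2026} by simulation. Note that if the two sides of \eqref{gain} are
equal, then $M_d(q^\ast)$ is singular and \eqref{law} is not defined at
$q^\ast$.

\begin{lem}\label{l1}
Consider the RIP with the controller of Theorem~\ref{th1}. If \eqref{gain}
holds, then $(q^\ast,0)$ is locally exponentially stable. If the opposite strict
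inequality holds, then $(q^\ast,0)$ is unstable.
\end{lem}

\begin{IEEEproof}
We use Lyapunov's indirect method \cite[Ch.~4]{khalil2002}: an equilibrium of a
smooth system is locally exponentially stable if all eigenvalues of the
linearization have negative real part, and unstable if one has positive real
part.

Evaluate all matrices and $w$ at $q^\ast$, and put $A=MM_d^{-1}M$ and
$b=MM_d^{-1}e_1\neq0$. Linearizing \eqref{loop}, substituting $p=M\dot q$, and
multiplying by $MM_d^{-1}$ gives
\begin{equation*}
A\ddot q+k_vbb^\top\dot q+Kq=0.
\end{equation*}
The eigenvalues are therefore the numbers $\sigma$ for which
$P(\sigma)=\sigma^2A+\sigma k_vbb^\top+K$ is singular.

Assume \eqref{gain}, so that $A>0$, and let $P(\sigma)x=0$ with
$0\ne x\in\mathbb{C}^2$. By \eqref{key} and \eqref{hess},
\begin{equation*}
b^\top w=0,\qquad Aw=Me_2,\qquad Kw=-p_5e_2.
\end{equation*}
Hence $P(\sigma)w=[p_3\sigma^2,\;p_4\sigma^2-p_5]^\top$, which is never zero. So
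$x$ is not a multiple of $w$, and therefore $b^\top x\ne0$. The quadratic
equation
\begin{equation*}
(\bar x^\top Ax)\,\sigma^2+k_v|b^\top x|^2\,\sigma+\bar x^\top Kx=0
\end{equation*}
then has three positive coefficients, which forces $\operatorname{Re}\sigma<0$.

Under the opposite strict inequality, $\det M_d<0$ and so $\det A<0$. Then
$\det P(0)=\det K>0$, while $\det P(\sigma)\to-\infty$ as $\sigma\to+\infty$.
Hence there is a positive eigenvalue.
\end{IEEEproof}

\begin{remark}\label{re4}
General criteria for asymptotic and exponential stabilizability by energy
shaping with two degrees of freedom are given in \cite{chang2010,grillo2019}.
In particular, \cite{chang2010} shows that an earlier controller for the RIP is
exponentially stabilizing. Lemma~\ref{l1} is a direct check of the same kind for
the controller of \cite{harandi2026}. It is local and gives no estimate of the
region of attraction.
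\end{remark}

\section{Conclusion}
The energy shaping theorem of Harandi and Namvar for the rotary inverted
pendulum was proved by differentiating one linear relation, which takes the
place of their Riccati equation and its integration. The same step solves the
kinetic energy PDE for any two-joint system whose inertia matrix depends only on
the unactuated coordinate, wherever the shifted actuated inertia is nonzero and
the desired inertia matrix is invertible. For the pendulum with positive gains,
the controller is defined at the upright position and stabilizes it exactly when
\eqref{gain} holds, and the stability is then locally exponential.

\end{document}
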